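# Counting Triangles in Dynamic Streams of Bounded Eigenvalue Triangle Sparsity using Cube-Root Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Avron's TraceTriangle algorithm approximates the number of triangles in an $n$-vertex graph using two passes and $O(n)$ words per sample. It needs few samples when the eigenvalue triangle sparsity $\rho(G)$ is small. We determine how far its space requirement can be reduced in dynamic streams, where edges are inserted and deleted, intermediate multiplicities are polynomially bounded, and the final graph is simple. For every fixed $\eta>0$, any $p$-pass algorithm that achieves a constant-factor approximation on graphs with $\rho(G)\le1+\eta$ needs $\Omega(n^{1/3}/p)$ bits. Conversely, two passes and $\tilde O(\epsilon^{-4}R^2n^{1/3})$ bits give relative error $\epsilon$ whenever $\rho(G)\le R$. Thus, for constant error, the space complexity on the graphs covered by Avron's theorem is $n^{1/3}$ up to logarithmic factors, with anywhere from two to polylogarithmically many passes. For streams without deletions we prove the weaker bound $\Omega(n^{1/6}/p)$.

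**Keywords:** Graphs, Triangles, Data streams, Lower bounds

## 1. INTRODUCTION

Triangle counts are a basic statistic of large networks, and such networks often have to be scanned from secondary storage. Avron [4] proposed to estimate the count by averaging $x^TA^3x/6$ over random vectors $x$, where $A$ is the adjacency matrix. One pass computes $y=Ax$ and a second computes $y^TAy$. Each pass is linear in $A$, so the method also works when the stream contains deletions. The number of samples is governed by the ratio $\rho(G)$ between $\sum|\lambda_i|^3$ and $\sum\lambda_i^3$. The main theorem of [4] covers the graphs with $\rho(G)=O(\log n)$.

However, even a single sample stores $n$ numbers. It is natural to hope for much less when $\rho(G)$ is small. For example, a bounded-degree graph with $\Theta(n)$ triangles has $\rho(G)=O(1)$, and two passes estimate its triangle count in logarithmic space.

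In this paper we show that the right answer for dynamic streams is $n^{1/3}$. Fix $\eta>0$, and suppose we are promised that $\rho(G)\le R$, where $1+\eta\le R\le cn$ for a small constant $c$. Theorem 1 shows that any constant-factor approximation in $p$ passes requires $\Omega(R^{2/3}n^{1/3}/p)$ bits. The algorithm need not be linear. The hard graphs are simple, although multiplicities reach $O(n^2)$ in the middle of the stream. Theorem 2 attains the bound in two passes, up to a factor polynomial in $R$, $1/\epsilon$ and $\log n$. For streams that list each edge once, Theorem 3 gives a lower bound of $\Omega(n^{1/6}/p)$, which does not match the algorithm.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $n$, $m$, $d_v$ | Numbers of vertices and edges, and the degree of $v$. |
| $\triangle(G)$ | Number of triangles in $G$. |
| $A_G$, $\lambda_i$ | Adjacency matrix and its eigenvalues. |
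| $\Vert\cdot\Vert_3$, $\Vert\cdot\Vert_F$ | Schatten 3-norm and Frobenius norm. |
| $S(G)$ | $\Vert A_G\Vert_3^3=\sum_i\lvert\lambda_i\rvert^3$. |
| $\tilde O(\cdot)$ | Hides powers of $\log(n/\epsilon)$. |

## 2. RELATED WORK

### 2.1 Trace estimation

Hutch++ [16] lowers the number of matrix-vector products to $O(\rho(G)/\epsilon)$, but it still stores vectors of length $n$. Braverman et al. [7] compress these vectors. Their two-pass estimator uses $O(\sqrt n)$ words, is unbiased for $\operatorname{trace}(A^3)$, and has variance $O(\|A\|_3^6)$ [7, Lemma 3.5]. This gives $O(\epsilon^{-2}R^2\sqrt n)$ words for our problem, which is the best earlier two-pass bound in dynamic streams that we know for bounded $R$.

### 2.2 Triangle counting in streams

Most streaming bounds are stated in terms of $m$ and $\triangle(G)$ and place no restriction on $\rho(G)$; see [8, 15]. Bera and Seshadhri [6] use six passes over an insertion-only stream and, for fixed $\epsilon$, space $\tilde O(mD/\triangle(G))$, where $D$ is the degeneracy. Since $D$ is at most the largest eigenvalue, Proposition 2(a) below turns this into $\tilde O(Rn^{1/3})$. So the exponent $1/3$ can already be extracted from their upper bound, with a better dependence on $R$ than ours. The contribution of Theorem 2 is to reach it with two passes and with deletions, as TraceTriangle allows.

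The closest lower bound is due to Kallaugher, Kapralov and Price [14]. They show that a single non-adaptive linear sketch needs $\Omega(m/\triangle(G)^{2/3})$ bits on bounded-degree graphs. With $\Theta(n)$ triangles this is $\Omega(n^{1/3})$, on graphs with $\rho(G)=O(1)$. Their instances become easy with a second pass: sample a few vertices, read their neighborhoods, and then count the edges inside them. Their bound therefore does not limit two-pass methods such as TraceTriangle. We know of no earlier polynomial multi-pass lower bound for simple graphs with bounded $\rho$.

Simplicity of the final graph matters here. Disjoint triangles with weights $x_i$ have $\rho=5/3$ and weighted count $\sum x_i^3$, so for weighted graphs the lower bounds for the third frequency moment [5, 10, 13] apply directly.

### 2.3 Communication lower bounds

Rashtchian et al. [17] and Garg et al. [9] prove lower bounds for detecting planted cliques or bicliques of size $k$ by integer sketches and in streams. These bounds are at most of order $n^2/k^4$, so they are trivial for the cliques of size $n^{2/3}$ that we need. We use a different background distribution, chosen to hide such large cliques.

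Our proof uses the Hellinger distance tools of Bar-Yossef et al. [5]. Relating protocols to Hilbert-space geometry and Poincaré inequalities follows [1, 3]. Masking the input by a uniform group element and then using Fourier analysis appears in [11]. The new ingredients are the background distribution and the decomposition of a clique in Lemma 5.

## 3. LOWER BOUND

**DEFINITION 1** ([4]). *The* eigenvalue triangle sparsity *of $G$ is $\rho(G)=S(G)/(6\triangle(G))$, or $\infty$ if $G$ has no triangles. It is always at least $1$.*

**DEFINITION 2.** *A* dynamic stream *is a sequence of $O(n^4)$ updates, each inserting or deleting one copy of a pair of vertices. Multiplicities stay in $[0,100n^2]$, and at the end they lie in $\{0,1\}$ and define the input graph.*

An $s$-bit algorithm has at most $2^s$ memory states. In our lower bounds it may also read a random string for free.

**THEOREM 1.** *For every $\eta>0$ and $\kappa\ge1$ there is $c>0$ such that the following holds whenever $1+\eta\le R\le cn$. Suppose that a $p$-pass, $s$-bit algorithm returns a value in $[\triangle(G)/\kappa,\kappa\triangle(G)]$ with probability at least $2/3$ on every dynamic stream whose graph has $n$ vertices and $\rho(G)\le R$. Then*
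$$ps\ge cR^{2/3}n^{1/3}.$$

We will hide a near-clique in a random background whose Schatten 3-norm is small. Such a clique noticeably changes the edge count and the degrees, so the background contains many independent pieces that imitate these two effects. A short transcript says little about any one piece. After subtracting one imitation of each effect from the clique, we are left with a vector whose entries are uncorrelated. A Fourier argument shows that this vector is also hard to notice.

### 3.1 The hard graphs

The first lemma reduces the problem to distinguishing two kinds of graphs. Given $\zeta,k,R$, call a graph $H$

- *quiet* if $\|A_H\|_3\le\zeta R^{1/3}k$ and $6\triangle(H)\le\zeta k^3$;
- *planted* if $\|A_H\|_3\le(1+2\zeta R^{1/3})k$ and $6\triangle(H)\ge(1-\zeta)k^3$.

Let $H^+$ be the disjoint union of $H$ and a clique on $k'=\lceil k/(2\kappa)\rceil$ vertices.

**LEMMA 1.** *There are $\zeta\in(0,1)$ and $k_0$, depending only on $\eta$ and $\kappa$, with the following property. If $k\ge k_0$, $R\ge1+\eta$, $H_0$ is quiet and $H_1$ is planted, then $\rho(H_0^+)\le R$, $\rho(H_1^+)\le R$, and $\triangle(H_1^+)>k^3/12\ge\kappa^2\triangle(H_0^+)$.*

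PROOF. Take $\zeta\le1/(4\kappa^2)$. For large $k$, the added clique has $S\le k'^3\le k^3/(4\kappa^2)$ and $6\triangle\ge(1-\zeta)k'^3$. Hence $6\triangle(H_0^+)\le k^3/(2\kappa^2)$, while $6\triangle(H_1^+)>k^3/2$. Also,
$$\frac{\rho(H_0^+)}R\le\frac{(1+\eta)^{-1}+(2\kappa\zeta)^3}{1-\zeta},\qquad \frac{\rho(H_1)}R\le\frac{((1+\eta)^{-1/3}+2\zeta)^3}{1-\zeta}.$$
For small $\zeta$ both bounds are below $1$, and the added clique has $\rho\le1/(1-\zeta)\le R$. The sparsity of a disjoint union is at most the larger of the two sparsities. □

We build $H_0$ and $H_1$ on $n$ vertices. The padded graphs then have at most $2n$ vertices, which affects only the constant $c$. For a small constant $\gamma>0$, put
$$K=\lfloor(R^2n)^{1/3}\rfloor,\qquad \alpha=\frac1{K+1},\qquad k=\alpha n,\qquad J=\lfloor\gamma K\rfloor.$$
Then $n/K\le2k$ and $n\le3Rk^{3/2}$. Since $1\le R\le cn$, choosing $c$ small makes $k$ and $J$ larger than any prescribed constant.

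There are two players, Alice and Bob. Color each pair of vertices independently, choosing a color with probability proportional to its weight. The color *white* has weight $K$. In addition, each player owns a separate set of the following colors, which define that player's *pieces*.

- There are $J$ *star* colors, each of weight $1$. For each star color $i$, choose a set $U_i$ containing every vertex independently with probability $\alpha$. The pairs of color $i$ that meet $U_i$ form one piece.
- There are $J$ *dust* colors, each of weight $\alpha$. All the pairs of one dust color form one piece.
- There is one *solo* color, of weight $J\alpha$. Each pair of this color is a piece by itself.

The coloring and the sets $U_i$ make up the *frame* $F$. The pieces are edge-disjoint and contain no white pair. We identify a set of pairs with its indicator vector.

Toss an independent fair coin $b_\xi$ for each piece $\xi$. Let $X$ and $Y$ be the sums $\sum b_\xi\xi$ over Alice's and Bob's pieces, respectively. Choose one more set $U$, containing every vertex independently with probability $\alpha$, and let $C$ be the set of white pairs inside $U$. Our two simple graphs are
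$$H_0=X+Y,\qquad H_1=X+Y+C.$$

**LEMMA 2.** *If $\gamma$ is small enough in terms of $\zeta$, and $k$ is large enough, then with probability at least $0.99$ the graph $H_0$ is quiet and $H_1$ is planted.*

PROOF. Condition on the sets $U_i$ and on the coins of the star and dust pieces. The edges of $H_0$ are then independent. Their probabilities form a symmetric matrix $P$ with zero diagonal, and
$$P_{uv}\le(\ell_u+\ell_v+3\gamma)/K,$$
where $\ell_v$ counts the sets $U_i$ that contain $v$. Since $\ell_v\sim\mathrm{Bin}(2J,\alpha)$, both $\mathrm E\ell_v$ and $\mathrm E\ell_v^2$ are $O(\gamma)$. Therefore
$$\mathrm E\sum_{u,v}P_{uv}=O(\gamma nk),\qquad \mathrm E\|P\|_F^2=O(\gamma k^2).$$

Let $\Xi=A_{H_0}-P$. Then $\mathrm E\|\Xi\|_F^2=O(\gamma nk)$. A closed walk contributes to $\mathrm E\operatorname{trace}(\Xi^4)$ only if it uses each of its pairs at least twice, so
$$\mathrm E\operatorname{trace}(\Xi^4)\le\mathrm E\Big[2\sum_v\Big(\sum_uP_{uv}\Big)^2+\sum_{u,v}P_{uv}\Big]\le 2n\,\mathrm E\|P\|_F^2+O(\gamma nk)=O(\gamma nk^2).$$
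By Cauchy–Schwarz,
$$\mathrm E\|\Xi\|_3^3\le\big(\mathrm E\|\Xi\|_F^2\cdot\mathrm E\operatorname{trace}(\Xi^4)\big)^{1/2}=O(\gamma nk^{3/2})=O(\gamma Rk^3).$$
As $\|P\|_3\le\|P\|_F$, we get $\mathrm E\|A_{H_0}\|_3=O(\gamma^{1/3}R^{1/3}k)$.

The conditional expectation of $6\triangle(H_0)$ is $\operatorname{trace}(P^3)\le\|P\|_F^3$. Jensen's inequality gives $\mathrm E(6\triangle(H_0))^{2/3}=O(\gamma k^2)$. By Markov's inequality, $H_0$ is quiet with probability tending to $1$ as $\gamma\to0$.

Next, $|U|$ is within $\zeta k/10$ of $k$ except with probability $O(1/(\zeta^2k))$. Each pair is non-white with probability at most $6\gamma$. So, except with probability at most $36\gamma/\zeta$, at most a $\zeta/2$ fraction of the triples in $U$ contain a non-white pair. On these events, for large $k$,
$$6\triangle(C)\ge(1-\zeta)k^3,\qquad \|A_C\|_3\le\|A_C\|_F\le|U|\le(1+\zeta)k.$$
If $H_0$ is also quiet, the triangle inequality shows that $H_1$ is planted. □

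### 3.2 Hiding the clique

Let $M=100n^2$, and let $\Gamma$ be the group of vectors over $\mathbb Z/M\mathbb Z$ indexed by pairs of vertices. Let $W$ be uniform in $\Gamma$ and independent of everything else.

**PROPOSITION 1.** *Let $\Pi(x,y)\in\{0,1\}^B$ be the transcript of a deterministic two-party protocol on inputs $x,y\in\Gamma$, with any number of rounds. The total variation distance between the laws of*
$$\Pi(W+X,\,W-Y)\quad\text{and}\quad\Pi(W+C+X,\,W-Y)$$
*is at most $40\sqrt{B/J}$.*

Define the Hellinger distance by $h^2(\mu,\nu)=\frac12\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2$. We use two standard facts; see [5]. First, total variation distance is at most $\sqrt2\,h$. Second, if $b$ is a fair bit and $Z$ has conditional laws $\mu_0,\mu_1$ given $b$, then the mutual information in bits satisfies $I(b;Z)\ge h^2(\mu_0,\mu_1)$.

Fix a frame. Let $\mu_{x,y}$ be the law of $\Pi(x+X,y-Y)$ over the coins. For an integer vector $D$, define
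$$\Phi(D)=\mathrm E_W\,h^2(\mu_{W,W},\mu_{W+D,W+D}).$$
This measures the effect of shifting *both* inputs by $D$. The next lemma shows that it also controls the effect of shifting only one. It is the Pythagorean lemma of [5], and we include the short proof.

**LEMMA 3.** $\mathrm E_W\,h^2(\mu_{W,W},\mu_{W+D,W})\le2\Phi(D)$.

PROOF. The inputs that produce a transcript $z$ form a rectangle, and $X,Y$ are independent given the frame. Hence $\mu_{x,y}(z)=f_z(x)g_z(y)$ for nonnegative functions $f_z,g_z$. It follows that
$$\begin{aligned}1-h^2(\mu_{x,y},\mu_{x',y'})&=\sum_z\sqrt{f_z(x)f_z(x')g_z(y)g_z(y')}\\&\le\sum_z\sqrt{f_z(x)f_z(x')}\,\frac{g_z(y)+g_z(y')}2\\&=1-\tfrac12h^2(\mu_{x,y},\mu_{x',y})-\tfrac12h^2(\mu_{x,y'},\mu_{x',y'}).\end{aligned}$$
Take $x=y=W$ and $x'=y'=W+D$, and average over $W$. □

Write $1_e$ for the indicator vector of the pair $e$.

**LEMMA 4.** *For every frame, $\sqrt\Phi$ is even and subadditive. If $D$ is a random integer vector with $\mathrm E D_eD_f=0$ for all $e\ne f$, then*
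$$\mathrm E\,\Phi(D)\le\frac52\sum_e\mathrm E[D_e^2]\,\Phi(1_e).$$

PROOF. Index the characters of $\Gamma$ by vectors $\omega$ whose entries are multiples of $1/M$ in $(-1/2,1/2]$. Put $\Psi_z(W)=\sqrt{\mu_{W,W}(z)}$. Parseval's identity gives
$$\Phi(D)=\sum_\omega w_\omega\,|e^{2\pi i\langle\omega,D\rangle}-1|^2,\qquad w_\omega=\tfrac12\sum_z|\widehat\Psi_z(\omega)|^2\ge0.$$
Evenness is immediate, and subadditivity follows from Minkowski's inequality. We have $|e^{2\pi it}-1|\le2\pi|t|$ for all real $t$, and $|e^{2\pi it}-1|\ge4|t|$ for $|t|\le1/2$. Thus
$$\mathrm E\,\Phi(D)\le4\pi^2\sum_\omega w_\omega\sum_e\omega_e^2\,\mathrm ED_e^2\le\frac{\pi^2}4\sum_e\mathrm E[D_e^2]\,\Phi(1_e).\qquad\square$$

We now decompose the clique. Given $F$ and $U$, let $D_1$ contain each white pair that meets $U$ with probability $1/K$. Let $D_2$ contain each white pair with probability $\alpha/K$. All these choices are independent.

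**LEMMA 5.** *The vector $Z=C-D_1+D_2$ is supported on white pairs. It satisfies $\mathrm E[Z_eZ_f\mid F]=0$ for $e\ne f$, and $\mathrm E[Z_e^2\mid F]\le12\alpha/K$.*

PROOF. Let $a_v$ be the indicator of $v\in U$. Since $(1+1/K)\alpha=1/K$, every white pair $uv$ satisfies
$$\mathrm E[Z_{uv}\mid F,U]=a_ua_v-\frac{a_u+a_v-a_ua_v}K+\frac\alpha K=\Big(1+\frac1K\Big)(a_u-\alpha)(a_v-\alpha).$$
Different entries of $Z$ are independent given $F$ and $U$. For two distinct pairs, some vertex lies in exactly one of them, so the product of their conditional means has expectation zero. Finally, $Z_e^2\le3(C+D_1+D_2)_e$, which has expectation at most $3(\alpha^2+2\alpha/K+\alpha/K)\le12\alpha/K$. □

**LEMMA 6.** *With the expectation taken also over the frame,*
$$\mathrm E\,\Phi(D_1)\le\frac{4B}J,\qquad \mathrm E\,\Phi(D_2)\le\frac{4B}J,\qquad \mathrm E\sum_{e\text{ white}}\Phi(1_e)\le\frac{4KB}{J\alpha}.$$

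PROOF. Define
$$I_{\rm A}(\xi)=\mathrm E_W\,h^2(\mu_{W,W},\mu_{W+\xi,W}),\qquad I_{\rm B}(\xi)=\mathrm E_W\,h^2(\mu_{W,W},\mu_{W,W-\xi}).$$
Apply the triangle inequality through $\mu_{W+\xi,W}$, and replace $W$ by $W-\xi$ in the second term. This gives $\Phi(\xi)\le2I_{\rm A}(\xi)+2I_{\rm B}(\xi)$. We bound $I_{\rm A}$. The same argument with Bob's pieces bounds $I_{\rm B}$.

Consider any two fixed lists of vectors used as the players' pieces, and let $\Pi=\Pi(W+X,W-Y)$. The coins are independent of each other and of $W$, so
$$\sum_\xi I(b_\xi;\Pi\mid W)\le I((b_\xi)_\xi;\Pi\mid W)\le B.\tag{1}$$
Now append a new piece $\xi$ to Alice's list. Given $W$, the new transcript has law $\mu_{W,W}$ if the new coin is $0$, and law $\mu_{W+\xi,W}$ if it is $1$. Hence $I_{\rm A}(\xi)$ is at most the term of $\xi$ in (1) for the enlarged lists.

The vector $D_1$ can be generated by giving each white pair a new color with probability $1/K$ and keeping the recolored pairs that meet $U$. The new color has weight $1$. Thus the joint law of the enlarged lists is invariant under permutations of $D_1$ and Alice's $J$ star pieces. These $J+1$ terms of (1) have equal expectations, so $\mathrm EI_{\rm A}(D_1)\le B/(J+1)$. In the same way, $D_2$ is a new dust piece with a color of weight $\alpha$, and $\mathrm EI_{\rm A}(D_2)\le B/(J+1)$.

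For a white pair $e$, let $F^e$ be the frame obtained by giving $e$ Alice's solo color. This appends the piece $1_e$ and changes no other piece. The map $F\mapsto F^e$ is a bijection from the frames in which $e$ is white to those in which $e$ has Alice's solo color. It satisfies $\Pr(F)=\frac K{J\alpha}\Pr(F^e)$. Therefore
$$\mathrm E\sum_{e\text{ white}}I_{\rm A}(1_e)\le\frac K{J\alpha}\,\mathrm E\sum_{e\text{ solo for Alice}}I(b_{1_e};\Pi\mid W)\le\frac{KB}{J\alpha},$$
where the mutual information is computed for each fixed frame. □

PROOF (of Proposition 1). Apply Lemma 4 to $Z$ for each frame, and then use Lemmas 5 and 6:
$$\mathrm E\,\Phi(Z)\le\frac52\cdot\frac{12\alpha}K\cdot\frac{4KB}{J\alpha}=\frac{120B}J.$$
Since $C=Z+D_1-D_2$, subadditivity gives $\mathrm E\,\Phi(C)\le3(120+4+4)B/J=384B/J$. By Lemma 3, $\mathrm E\,h^2(\mu_{W,W},\mu_{W+C,W})\le768B/J$. By convexity of total variation and Jensen's inequality, the distance in question is at most $\sqrt{1536B/J}\le40\sqrt{B/J}$. □

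PROOF (of Theorem 1). The players represent their inputs $x,y\in\Gamma$ by integers in $[0,M-1]$. Alice inserts the padding clique and $x_e$ copies of every pair $e$. Bob then deletes $y_e$ copies. They run the algorithm by exchanging its memory state, and Bob announces whether the output exceeds $k^3/(12\kappa)$. This takes $B\le2ps$ bits. On illegal streams the transitions may be defined arbitrarily.

Give the players either of the two input distributions in Proposition 1. With probability at least $0.99$, every entry of $W$ lies in $[1,M-2]$. In that case no entry wraps around, the stream is legal, and its graph is $H_0^+$ or $H_1^+$, respectively.

By Lemmas 1 and 2, Bob identifies each distribution with error at most $1/3+0.02$. His acceptance probabilities therefore differ by more than $1/4$. Some fixing of the algorithm's random string preserves this difference. Proposition 1 now gives
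$$2ps\ge J/25600=\Omega(\gamma R^{2/3}n^{1/3}).\qquad\square$$

## 4. MATCHING THE BOUND IN TWO PASSES

**THEOREM 2.** *Given $n$, $R\ge1$ and $\epsilon,\delta\in(0,1/2)$, there is a two-pass algorithm for dynamic streams that uses $\tilde O(\epsilon^{-4}R^2n^{1/3}\log(1/\delta))$ bits. If $\rho(G)\le R$, its output is within $\epsilon\triangle(G)$ of $\triangle(G)$ with probability at least $1-\delta$. It needs no prior estimate of $\triangle(G)$.*

The algorithm gives each vertex a random threshold and tests whether the number of triangles at that vertex exceeds it. A large threshold needs only a coarse test. This is the precision sampling idea of [2], which we combine with neighbor sampling in the spirit of [12].

In this section $T=\triangle(G)$ and $S=S(G)$. Let $t_w$ and $t_{uw}$ be the numbers of triangles containing the vertex $w$ and the edge $uw$. Put $Q_w=\sum_{u\sim w}t_{uw}^2$. The spectrum enters only through the following bounds.

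**PROPOSITION 2.** *(a) $2m\le n^{1/3}S^{2/3}$. (b) $\sum_wQ_w\le S^{4/3}$. (c) $\sum_wd_w^{3/2}\le n^{1/3}S^{5/6}$.*

PROOF. Part (a) is Hölder's inequality applied to $2m=\sum\lambda_i^2$. For (b), $\sum Q_w\le\|A^2\|_F^2=\sum\lambda_i^4\le S^{4/3}$.

For (c), the numbers $d_w=(A^2)_{ww}$ are averages of the $\lambda_i^2$ with doubly stochastic weights. Convexity gives $\sum d_w^{3/2}\le S$. Also $\sum d_w^2=\|A\mathbf 1\|^2\le nS^{2/3}$, so $\sum d_w^{3/2}\le nS^{1/2}$. Take the geometric mean of these two bounds with weights $2/3$ and $1/3$. □

Algorithm 1 takes a guess $\tau\le n^3$, which is a power of two. Set
$$L=2+\ln(2n^3),\qquad b=8L/\epsilon^2,\qquad a=b(6R)^{4/3}\tau^{1/3}.$$
Let $\Theta=\{\frac12,\frac32,\dots,\tau-\frac12\}$, and note that $\sum_{\theta\in\Theta}1/\theta\le L$. Write $[x]$ for the least number $2^{-j}$, with $j$ a nonnegative integer, that is at least $\min(1,x)$.

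---

**Algorithm 1** ThresholdTriangle($\tau$)

1. Choose pairwise independent uniform $\theta_w\in\Theta$. Independently, choose 4-wise independent uniform $y_u\in\{1/\tau,2/\tau,\dots,1\}$.
2. Put $r_w=[a/\theta_w]$ and $q_w=\max(r_w,[\sqrt{b/\theta_w}])$. Let $N_w=\{u\sim w:y_u\le q_w\}$.
3. *First pass.* Recover all adjacent ordered pairs $(w,u)$ with $y_u\le r_w$. Call $w$ *active* if it is the first vertex of such a pair.
4. *Second pass.* For each active $w$ with $q_w=r_w$, count the edges inside the known set $N_w$. For each active $w$ with $q_w>r_w$, recover the rest of $N_w$. Also recover the edges inside $V_0=\{u:y_u\le2b/a\}$.
5. Put $\hat t_w=q_w^{-2}\cdot\#\{\text{edges inside }N_w\}$.
6. Return $\hat T=\frac\tau3\cdot\#\{w\text{ active}:\hat t_w\ge\theta_w\}$.

---

If $q_w>r_w$, then $\sqrt{b/\theta_w}>a/\theta_w$, which implies $q_w\le2b/a$. In this case $N_w\subseteq V_0$. So $\hat t_w$ is available for every active vertex. All the rates $r_w,q_w$ are multiples of $1/\tau$, so they are exact sampling probabilities.

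**LEMMA 7.** *Suppose $\tau\ge T$ and $\rho(G)\le R$. The average of $\lceil\epsilon^{-2}\rceil$ independent copies of $\hat T$ has expected absolute error at most $6\epsilon\tau$.*

PROOF. Compare $\hat T$ with $T^*=\frac\tau3\#\{w:t_w>\theta_w\}$. Since $t_w\le\tau$, we have $\mathrm ET^*=T$ and $\operatorname{Var}T^*\le\tau T/3$. The two counts disagree about $w$ only if $t_w>0$ and one of two errors occurs.

The first error is $|\hat t_w-t_w|\ge|\theta_w-t_w|$, where we define $\hat t_w$ by step 5 for all vertices. Given $\theta_w=\theta$, the estimate $\hat t_w$ is unbiased. It is exact if $q_w=1$. Otherwise, since disjoint edges in the neighborhood are sampled independently,
$$\operatorname{Var}\hat t_w\le t_w/q_w^2+Q_w/q_w\le\theta\sigma_w,\qquad\text{where }\sigma_w=t_w/b+Q_w/a.$$
Put $j=|\theta-t_w|$. This is an element of $\Theta$, and each value arises from at most two thresholds. At most $4\epsilon t_w$ thresholds have $j<\epsilon t_w$. For the others, Chebyshev's inequality bounds the error probability by $\sigma_w(t_w/j^2+1/j)$. Since $\sum_{j\ge\epsilon t_w}j^{-2}\le3/(\epsilon t_w)$, the error probabilities sum over $\theta$ to at most
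$$4\epsilon t_w+\sigma_w(6/\epsilon+2L).$$

The second error is that $\theta<t_w$ and $w$ is inactive. This is impossible if $r_w=1$. Otherwise Chebyshev's inequality bounds its probability by $1/(r_wd_w)\le\theta/(ad_w)$. The sum over $\theta<t_w$ is at most $t_w^2/(2ad_w)$. This is at most $\sigma_w$, because $(2t_w)^2\le d_wQ_w$ by Cauchy–Schwarz.

Proposition 2(b) and $S\le6RT$ give $\sum_w\sigma_w\le4T/b$. Hence
$$\mathrm E|\hat T-T^*|\le4\epsilon T+\frac{4T}{3b}\Big(\frac6\epsilon+2L+1\Big)\le5\epsilon T.$$
The average of the copies of $T^*$ has standard deviation at most $\epsilon\tau$, and the claim follows. □

**LEMMA 8.** *Suppose $\tau\ge T$ and $\rho(G)\le R$. Algorithm 1 recovers $O(bLR^2n^{1/3})$ pairs in expectation.*

PROOF. We use Proposition 2 with $S\le6R\tau$. The first pass recovers at most $4maL/\tau\le72bLR^2n^{1/3}$ pairs in expectation. The expected number of edges inside $V_0$ is at most $m(2b/a)^2\le n^{1/3}$.

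A further pair $(w,u)$ is recovered only if $r_w<y_u\le q_w$ and a different neighbor $u'$ has $y_{u'}\le r_w$. Given $\theta_w=\theta$, the expected number of such pairs at $w$ is at most
$$4d_w\sqrt{b/\theta}\,\min(1,ad_w/\theta)\le4d_w^{3/2}\sqrt{ab}/\theta.$$
Averaging over $\theta$ and summing over $w$ gives at most $4L\sqrt{ab}\,n^{1/3}S^{5/6}/\tau=O(bLR^{3/2}n^{1/3})$. □

PROOF (of Theorem 2). Recovery can be done under deletions in a standard way. For a vector $x$ that ends in $\{0,1\}^N$, maintain the sums $\sum_ix_ii^j$ for $0\le j\le\min(\ell,N)$, modulo a prime in $(N,2N]$. The sum with $j=0$ gives the size of the support. If this size is at most $\ell$, Newton's identities determine the support.

A *trial* runs $\lceil\epsilon^{-2}\rceil$ copies of Algorithm 1 and averages the results. In each pass, all copies share one recovery structure, whose capacity is ten times the bound of Lemma 8 summed over the copies. On overflow the trial returns $0$. There is at most one counter per recovered pair, and the hash functions take $O(\log n)$ bits per copy. So a trial always uses $\tilde O(\epsilon^{-4}R^2n^{1/3})$ bits.

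If $\tau\ge T$, Lemmas 7 and 8 and Markov's inequality show that a trial has error at most $60\epsilon\tau$ with probability at least $0.8$. For every power of two $\tau\le n^3$, in parallel, let $T_\tau$ be the median of $O(\log(n/\delta))$ trials. With probability at least $1-\delta$, we have $|T_\tau-T|\le60\epsilon\tau$ for all $\tau\ge T$.

Return $T_\tau$ for the largest $\tau$ with $T_\tau\ge\tau/4$. We may assume $60\epsilon\le1/8$. The guess in $[T,2T)$ passes this test, so the chosen guess is at least $T$. It also satisfies $\tau/4\le T+\tau/8$, so $\tau\le8T$. The error is at most $480\epsilon T$, and rescaling $\epsilon$ completes the proof. □

## 5. AVOIDING DELETIONS

The mask $W$ in Section 3 relies on deletions. We now show that polynomial space is still necessary without them.

**THEOREM 3.** *Fix $\eta>0$ and $\kappa\ge1$. Suppose that a $p$-pass, $s$-bit algorithm approximates $\triangle(G)$ within a factor $\kappa$, with probability at least $2/3$, on every ordering of the edges of every $n$-vertex graph with $\rho(G)\le1+\eta$. Then $ps=\Omega(n^{1/6})$.*

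We use the following theorem [10, 13]. Suppose $t$ players hold subsets of an $N$-element set. The sets are either pairwise disjoint, or share one common element and are otherwise pairwise disjoint. Distinguishing these cases with error at most $1/3$ requires $\Omega(N/t)$ bits of blackboard communication.

PROOF. Let $R=1+\eta$, take $\zeta$ from Lemma 1, and assume that $n$ is large. Choose a prime $q$ between $n^{1/6}/2$ and $n^{1/6}$, and put $k=q^3$. For each nonzero $i\in\mathbb F_q$, let $G_i$ be the graph on $\mathbb F_q^3$ that joins distinct $x,y$ when $\langle x,y\rangle=i$.

Let $M_i$ be the indicator matrix of $\langle x,y\rangle=i$ on the nonzero vectors, including the diagonal. Its row sums are $q^2$. Counting solutions of two linear equations gives
$$M_i^2=q^2I+q\mathbf 1\mathbf 1^T-q\Lambda,$$
where $\Lambda$ is the indicator matrix of proportional pairs. The matrix $\Lambda$ is block diagonal with all-ones blocks, so it is positive semidefinite. Hence all eigenvalues of $M_i$ on $\mathbf 1^\perp$ have absolute value at most $q$, and $\|M_i\|_3^3\le2q^6$. Removing the diagonal changes the norm by at most $q$, so $S(G_i)\le8q^6$.

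Take $N=\lfloor\zeta^3q^3/8\rfloor$ disjoint copies of $\mathbb F_q^3$ and $q-1$ players. Player $i$ inserts $G_i$ on each copy indexed by an element of their set. The graphs $G_i$ are edge-disjoint, so no edge is repeated. Call the resulting graph $H$.

If the sets are disjoint, then $6\triangle(H)\le S(H)\le8q^6N\le\zeta^3k^3$, so $H$ is quiet.

If the sets share an element, the corresponding copy contains every pair with a nonzero inner product. Two random vectors are equal or orthogonal with probability at most $2/q$. This copy therefore has $6\triangle\ge(1-6/q)k^3$, and its Schatten 3-norm is at most $k$. The other copies together have norm at most $\zeta k$. So $H$ is planted.

The first player also inserts the padding clique. The graph $H^+$ has at most $(N+1)q^3\le n$ vertices. By Lemma 1, the streaming algorithm solves the disjointness problem with $O(qps)$ bits. Hence $ps=\Omega(N/q^2)=\Omega(n^{1/6})$. □

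## 6. CONCLUSIONS

In dynamic streams, the space used by TraceTriangle on graphs with $\rho(G)=O(\log n)$ can be reduced from about $n$ to about $n^{1/3}$. With polylogarithmically many passes it cannot be reduced further, apart from logarithmic factors. Our main contributions are:

- An $\Omega(n^{1/3}/p)$ lower bound for all $p$-pass dynamic streaming algorithms, for every constant approximation factor and every fixed sparsity bound above $1$.
- A two-pass algorithm with the same exponent.
- An $\Omega(n^{1/6}/p)$ lower bound without deletions.

Two gaps remain. Without deletions, the exponent lies between $1/6$ and $1/3$. For polynomially large $R$, our bounds for dynamic streams depend on $R$ as $R^{2/3}$ and $R^2$.
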